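# On a Sharp Threshold for the Effectiveness of Masking Updates in SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discarding a random half of an optimizer's block updates can improve language-model training, although an unbiased mask only adds variance. We prove that such a mask can improve the convergence rate of SGD by a polynomial factor. The gain appears at a sharp value $p_c=0.6522\ldots$ of the probability $p$ that a layer's update survives. Consider a two-layer diagonal linear network of fixed width, trained on $T$ fresh samples with bounded uncorrelated features, bounded targets and bounded label noise. For $p<p_c$, masked SGD attains the optimal worst-case excess risk $\tilde O(1/T)$. For $p>p_c$, which includes dense SGD, the best worst-case risk is $\tilde\Theta(T^{-2/3})$. The lower bound covers all history-dependent batch sizes and step sizes, provided the steps stay below a constant multiple of an inverse smoothness bound. The cause is that gradient noise shrinks neurons above $p_c$ and expands them below it. We prove the expansion in any architecture, for units that have a rescaling symmetry and gradients bounded relative to their norm, at small step sizes.

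## 1. Introduction

An unbiased random mask leaves the mean of an update unchanged and increases its variance. Standard convergence bounds therefore get worse when one is applied. Joo et al. (2026) nevertheless found that their method SkipUpdate, which drops each block's update with probability one half, improves RMSProp in language-model pre-training. They attribute the gain to a bias toward flat regions, on the basis of a one-step expansion of the expected loss. Their analysis leaves a basic question open: *can a mask that ignores the data achieve anything that tuning the dense optimizer cannot?*

> **Algorithm 1: SkipUpdate on SGD, with survival probability $p\in(0,1]$.**
> At step $t$, compute a stochastic gradient $g_t$. For each block $b$, draw $m_t^{(b)}\sim\mathrm{Bernoulli}(p)$ independently and set
> $$\theta_{t+1}^{(b)}=\theta_t^{(b)}-\frac{\eta_t}{p}\,m_t^{(b)}g_t^{(b)}.$$
> Dense SGD is the case $p=1$.

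We show that it can, when the base optimizer is SGD, as in their convergence analysis. On diagonal linear networks with uncorrelated features, discarding 35% of the layer updates lowers the worst-case number of samples needed for excess risk $\varepsilon$ from $\varepsilon^{-3/2}$ to $\varepsilon^{-1}$, up to logarithms. Discarding 34% leaves the exponent unchanged. Both statements concern step sizes bounded as in (3) below.

The explanation starts from *stochastic collapse*: the noise of dense SGD can drive both weights of a neuron to zero exponentially fast, even when the neuron is useful (Chen et al., 2023; Ziyin et al., 2023a). Rare features need large steps, and large steps destroy weak features. We show that no schedule in the above range resolves this conflict. Masking resolves it because the two layers of a neuron often move separately, which reverses the sign of the noise's effect.

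Our contributions are:

- ***(i) Mechanism.*** For $p<p_c$ and small steps, gradient noise expands every unit with a rescaling symmetry and relatively bounded gradients, whatever its width and noise covariance. The threshold cannot be raised (Theorem 2).
- ***(ii) Rates.*** In the diagonal model, the optimal exponent of the excess risk jumps from $2/3$ to $1$ at $p_c$ (Theorem 4). The exponent also jumps on one fixed power-law distribution (Corollary 5).
- ***(iii) Flatness.*** In the one-feature case with small steps, masking selects sharper minimizers than dense SGD, by an explicit random factor (Proposition 6).

## 2. Update Masking as a Protection Against Collapse

**Notation.** We write $l$ for the population loss and $\mathbb E_t$ for expectation given everything before step $t$. Step sizes may depend on that history, and $\mathbb E_tg_t=\nabla l(\theta_t)$. The letters $c,C$ denote positive constants that may change between occurrences, and $X\lesssim Y$ means $X\le CY$. All proofs are in Appendix A.

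**Background: Units.** A *unit* is a pair of parameter vectors $(u,v)$, with $u$ inside one block and $v$ inside another. Its size is $r=(\|u\|^2+\|v\|^2)^{1/2}$.

**Assumption 1.** Along the trajectory, the stochastic gradients of the unit satisfy $\langle u,g_u\rangle=\langle v,g_v\rangle$ and $\|g_u\|^2+\|g_v\|^2\le G^2r^2$.

The identity holds whenever each sample loss is invariant under $(u,v)\mapsto(su,v/s)$ for $s>0$ (Du et al., 2018). Examples are the incoming and outgoing weights of a ReLU neuron, the query and key matrices of a standard attention head, and the two factors of a low-rank adapter. In these examples the inequality holds when the unit's inputs and backpropagated errors are bounded.

For scalar $u$ and $v$, the gradient has the form $g\cdot(v,u)$ with $g\in\mathbb R$, and Algorithm 1 becomes
$$u^+=u-\tfrac{\eta}{p}m^{(1)}g\,v,\qquad v^+=v-\tfrac{\eta}{p}m^{(2)}g\,u.\tag{1}$$
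A dense step multiplies $u\pm v$ by $1\mp\eta g$. If $g$ is pure noise, both quantities decay, because the logarithm is concave. A step that moves only one layer is a shear with determinant one. The two kinds of shear do not commute, and random products of such matrices expand (Furstenberg, 1963). The survival probability decides which effect is stronger.

**The critical probability.** Let $\mu=(1+p)/2$ and define
$$\Lambda(p)=\frac{\int_0^{\pi/2}(1-\mu\sin^2\varphi)^{1/2}\,d\varphi}{\int_0^{\pi/2}(1-\mu\sin^2\varphi)^{-1/2}\,d\varphi}-\frac12 .\tag{2}$$
The numerator and denominator are the complete elliptic integrals. The first decreases in $p$ and the second increases to infinity. Since $\Lambda(1/2)\approx0.0616$, the function $\Lambda$ has a unique zero,
$$p_c=0.6522\ldots$$

**Main result.**

**Theorem 2.** *The constants below depend only on $p$.*

*(i) Let $p<p_c$. Suppose Assumption 1 holds, $r_0>0$ and $\eta_t\le c/G$. For every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$, for all $t$,*
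$$\log\frac{r_t}{r_0}\ \ge\ c\sum_{j<t}\eta_j^2\,\frac{\mathbb E_j\big[\|g_u\|^2+\|g_v\|^2\big]}{r_j^2}\ -\ C\sum_{j<t}\eta_j\frac{\langle u_j,\nabla_ul(\theta_j)\rangle_+}{r_j^2}\ -\ C\log\frac2\varepsilon .$$

*(ii) Let $p_c<p\le1$. Take a scalar unit with sample loss $\xi uv$, where $\xi$ is a uniform sign. Then Assumption 1 holds and $\nabla l=0$, but for every constant step $0<\eta\le c$, almost surely $\limsup_t t^{-1}\log r_t\le-c\eta^2$.*

The quantity $\langle u,\nabla_ul\rangle$ is the derivative of the population loss when the unit's output is scaled up. Part (i) thus says that, below $p_c$, a unit shrinks substantially only if the population loss favors shrinking it. The statement is global and dimension-free. It also covers a fixed positive diagonal preconditioner $D$, in the variables $D^{-1/2}\theta$, because this change of variables preserves $\langle u,g_u\rangle$ and $\langle v,g_v\rangle$.

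**Why one threshold serves all architectures.** We construct an explicit function $V(\|u\|^2,\|v\|^2)$ that differs from $\log r$ by a bounded amount. For a scalar unit, the noise gives $V$ a drift proportional to $\Lambda(p)$ at every point. For a wide unit, the symmetry forces the radial noise to act as in the scalar case. The remaining noise only increases $\|u\|$ and $\|v\|$. This can only help, because $V$ is increasing in both arguments when $\Lambda(p)>0$.

## 3. A Phase Transition in the Excess Risk

**Setup.** The network predicts $\langle u\odot v,x\rangle$, and its two layers $u,v\in\mathbb R^d$ are the blocks. It is trained on fresh samples with the loss $\frac12(\langle u\odot v,x\rangle-y)^2$.

**Assumption 3.** The labels are $y=\langle w^*,x\rangle+\xi$ with $\|w^*\|_\infty\le1$. The features satisfy $\|x\|_1\le1$ and $\mathbb E[xx^\top]=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. The noise $\xi\in[-1,1]$ is independent of $x$, with mean zero and variance $\sigma^2>0$.

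No lower bound on $\lambda_i$ or $|w_i^*|$ is assumed. An example is a *token model*, in which $x$ is the $i$th basis vector with probability $\lambda_i$. The excess risk is
$$\mathcal R(\theta)=\tfrac12\sum_i\lambda_i(u_iv_i-w_i^*)^2 .$$

**Training rules.** Our upper bounds use the *halving schedule* of Ge et al. (2019), with batch size one and initialization $u=\mathbf 1$, $v=0$. It has $K=\lceil\log_2T\rceil+1$ phases of $N=\lfloor T/K\rfloor$ steps. Phase $k$ uses the step size $h_k=2^{1-k}h_1$, and leftover steps use $h_K$.

Our lower bound applies to every *admissible rule*. Such a rule chooses each batch size and step size from the history, uses at most $T$ samples in total, and satisfies
$$0\le\eta_t\le\frac{\eta_{\max}}{1+\|\theta_t\|_\infty^2}.\tag{3}$$
Up to a constant, the denominator bounds the Hessian of the sample loss. We take $\eta_{\max}=1/2$ for dense SGD. For $p_c<p<1$, $\eta_{\max}$ is a positive constant depending only on $p$.

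**Theorem 4.** *Fix $p$, $\sigma$ and $d$, and let $T$ be sufficiently large. Constants depend only on $p,\sigma,d$.*

*(i) Let $p<p_c$ and use the halving schedule with $h_1=(\log T)^{-13}$. On every problem satisfying Assumption 3, with probability at least $1-T^{-2}$,*
$$\mathcal R(\theta_T)\lesssim(\log T)^{24}\,T^{-1}.$$

*(ii) Let $p_c<p\le1$ and $d\ge2$. For every initialization in $[-1,1]^{2d}$ there is a problem satisfying Assumption 3 on which every admissible rule has, with probability at least $3/4$,*
$$\min_t\mathcal R(\theta_t)\gtrsim T^{-2/3}.$$

*(iii) Let $p\in(0,1]$ and use the halving schedule with $h_1=T^{-1/3}$. On every problem satisfying Assumption 3, with probability at least $1-T^{-2}$, we have $\mathcal R(\theta_T)\lesssim(\log T)^{11}\,T^{-2/3}$.*

Both halving schedules obey (3) on the stated events, so (iii) matches (ii). Up to logarithms, no estimator improves on (i). Indeed, a token of frequency $1/(10T)$ goes unseen with probability at least $0.9$, and then the targets $\pm1$ for that token cannot be distinguished.

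**Where the exponent $2/3$ comes from.** Take a frequent token with a small target $a$, and a token of frequency about $a^2$ with target $1$. Missing either one costs about $a^2$. The rare token needs an average step size of at least about $1/(a^2T)$. Above $p_c$, the frequent token collapses once the average step exceeds about $a$. These requirements conflict until $T\approx a^{-3}$. Below $p_c$, the noise sustains the frequent token during the large steps, and the token is learned as the step size decays.

**A fixed distribution.** The hard problem in (ii) depends on $T$, as is usual in minimax bounds. The separation also appears in the scaling law of a single problem.

**Corollary 5.** *Fix $\alpha>4$. Consider the token model on $i=1,2,\dots$ with $\lambda_i\propto i^{-\alpha}$ and noise as in Assumption 3. Let $w_i^*=1$ for even $i$ and $w_i^*=i^{-\alpha}$ for odd $i$. Start from $u=\mathbf 1$, $v=0$, and let $T$ be large.*

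- *If $p<p_c$, the schedule of Theorem 4(i) gives $\mathcal R(\theta_T)=\tilde O(T^{-1+1/\alpha})$ with probability $1-O(1/T)$.*
- *If $p>p_c$, every admissible rule gives $\min_t\mathcal R(\theta_t)=\Omega(T^{-3/4})$ with probability at least $3/4$.*

## 4. Discussion

**On flatness.** With one feature $x\equiv1$ and target $w>0$, the minimizers form the hyperbola $uv=w$. The largest Hessian eigenvalue there is $u^2+v^2\ge2w$.

**Proposition 6.** *Under Assumption 3, let $d=1$, $x\equiv1$ and $w^*=w\in(0,1]$. Run Algorithm 1 from $(1,0)$ for $\lfloor s/\eta^2\rfloor$ steps, with batch size one and constant step $\eta$. As $\eta\to0$ and then $s\to\infty$, the excess risk tends to zero in probability, and*
$$\lambda_{\max}(\nabla^2l)\ \Longrightarrow\ 2w\sqrt{1+(1-p)\chi^2},\qquad\chi\sim\mathcal N(0,1).$$

Dense SGD finds the flattest minimizer, and every $p<1$ gives a sharper one. This is consistent with the one-step expansion in Proposition 1 of Joo et al. (2026), but it shows that the expansion does not imply a long-run bias toward flatness. The expansion also misses the effect in Theorem 2. Its curvature term involves only diagonal Hessian blocks, and for a scalar unit of our model it is $O(r^4)$ near the origin.

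**On scope.** Our lower bound concerns SGD with a step size shared by the two layers and subject to (3). It does not cover momentum or coordinate-wise adaptive preconditioners, so we do not claim to explain the RMSProp experiments of Joo et al. The rates require uncorrelated features. They are asymptotic, and we have not optimized the logarithmic powers. The rate at exactly $p=p_c$ remains open.

## 5. Literature Review

**Masked updates.** Algorithm 1 is due to Joo et al. (2026), who also give a stationarity bound for masked SGD. Liang et al. (2024) and Chang and Yuan (2026) analyze masks chosen by momentum–gradient alignment. Yang et al. (2026) show that independent masks can slow down training with random reshuffling, and that mask traversal avoids this loss. Maass and Chizat (2026) relate random gradient masking to dropout in large residual networks. We know of no earlier result in which a data-independent unbiased mask improves a sample-complexity exponent over tuned dense SGD.

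**Stochastic collapse.** Ziyin et al. (2023a) and Chen et al. (2023) showed that multiplicative noise can make saddles attractive. The dense calculation following (1) appears in the former. HaoChen et al. (2021) and Pillaud-Vivien et al. (2022) use the same shrinkage for sparse recovery, and our potential for $p=1$ follows the concave-potential idea of HaoChen et al. Ziyin et al. (2025) counter collapse by modifying the objective to remove its symmetries. Ding et al. (2025) derive scaling laws for dense SGD in a quadratic parameterization under a prescribed schedule. The dense case of Proposition 6 reflects known results on noise balance and sharpness reduction (Ziyin et al., 2023b; Li et al., 2022).

**Random matrix products.** Correcting $\log r$ by a function of the angle is the method of Khasminskii (1967). Elliptic integrals are known to describe Lyapunov exponents of random $2\times2$ matrices near the identity (Comtet et al., 2013), and we regard (2) as an instance of that theory. Our additions are the connection to masking, the monotonicity that extends the threshold to general units, and the excess-risk bounds.

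## 6. Conclusion

Randomly skipping layer updates reverses the effect of SGD noise on a scalar neuron once the survival probability falls below $0.6522\ldots$, and the same threshold protects all units satisfying Assumption 1. In diagonal networks with uncorrelated features, this improves the best worst-case rate from $T^{-2/3}$ to $T^{-1}$, up to logarithms. Whether a similar threshold exists for time-varying adaptive preconditioners is the main question left open.

## Appendix A. Proofs of Claims

We write $\Delta$ for a one-step increment. Define
$$\mathcal X=v\partial_u+u\partial_v,\qquad\mathcal G=\tfrac12\big(v^2\partial_u^2+2p\,uv\,\partial_u\partial_v+u^2\partial_v^2\big).$$
Suppose the third derivatives of $F$ are bounded by $M/r^3$, and $\eta|g|/p\le1/2$. Taylor's theorem for the step (1) gives
$$\mathbb E\Delta F=-\eta\,\mathbb E[g]\,\mathcal XF+\frac{\eta^2}{p}\,\mathbb E[g^2]\,\mathcal GF+O\big(M\eta^3\mathbb E|g|^3\big).\tag{4}$$

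### A.1 The Potential

For $p\in(0,1)$, let $\Pi(\tau)=(1-\tau^2)(\tau+p)$. Let $\nu$ be the probability measure on $(-p,1)$ with density proportional to $\Pi^{-1/2}$. The substitution $\tau=1-2\mu\sin^2\varphi$ turns $\Pi^{-1/2}|d\tau|$ into $\sqrt2\,(1-\mu\sin^2\varphi)^{-1/2}d\varphi$. Hence $\Lambda=\Lambda(p)=\frac12\int\tau\,d\nu$.

For $A,B\ge0$, not both zero, set
$$V(A,B)=\frac14\int\log\big(A^2+2\tau AB+B^2\big)\,d\nu(\tau),\qquad\Phi(u,v)=V(\|u\|^2,\|v\|^2).$$
The argument of the logarithm lies between $\frac{1-p}2(A+B)^2$ and $(A+B)^2$. Thus $\Phi-\log r$ is bounded, and $\Phi$ is smooth away from the origin. By homogeneity its $k$th derivatives are $O(r^{-k})$, uniformly in the dimensions.

**Lemma 7.**

*(a) For scalar $u,v$ we have $\mathcal G\Phi=\Lambda$. Equivalently,*
$$BV_A+AV_B+2AB\,(V_{AA}+2pV_{AB}+V_{BB})=\Lambda.\tag{5}$$

*(b) $0<V_A+V_B\lesssim1/(A+B)$.*

*(c) If $p<p_c$, then $V_A,V_B\gtrsim1/(A+B)$.*

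*Proof.* (a) By continuity, assume $uv\ne0$. Put $\zeta=\log|u/v|$ and $y=-\cosh2\zeta\le-1$. Direct differentiation gives $\mathcal G\log|uv|=y$ and
$$\mathcal Gf(\zeta)=(\cosh2\zeta-p)f''(\zeta)+\sinh(2\zeta)f'(\zeta).\tag{6}$$
In the variable $y$, this reads $\mathcal Gf(y)=4\Pi(y)f''(y)+2\Pi'(y)f'(y)$.

Up to a constant, the integrand defining $\Phi$ is $f_\tau=\frac12\log|uv|+\frac14\log(\tau-y)$. Therefore
$$\mathcal Gf_\tau=\frac y2-\frac{\Pi(y)}{(\tau-y)^2}-\frac{\Pi'(y)}{2(\tau-y)}.$$
Since $\Pi$ is a cubic with leading coefficient $-1$,
$$\Pi(\tau)-\Pi(y)=\tfrac12(\tau-y)\big(\Pi'(\tau)+\Pi'(y)\big)+\tfrac12(\tau-y)^3 .$$
Substituting this identity yields
$$\mathcal Gf_\tau=\frac\tau2+\sqrt{\Pi(\tau)}\;\partial_\tau\frac{\sqrt{\Pi(\tau)}}{\tau-y}.$$
The last term has $\nu$-integral zero, because $\Pi$ vanishes at both endpoints.

(b) This follows from
$$V_A+V_B=\frac12\int\frac{(1+\tau)(A+B)}{A^2+2\tau AB+B^2}\,d\nu.$$

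(c) Write $\Phi=\log|v|+f(z)$ with $z=u/v$ and $f(z)=V(z^2,1)$. Let $P(z)=z^4-2pz^2+1>0$. By (a) and (6),
$$\tfrac12Pf''+\tfrac14P'f'-\tfrac12z^2=\Lambda,\qquad\text{that is,}\qquad(\sqrt P\,f')'=\frac{2\Lambda+z^2}{\sqrt P}>0.$$
As $f'(0)=0$, we get $V_A>0$ whenever $A,B>0$. On the boundary, $V_A(0,1)=\Lambda>0$ and $V_A(1,0)=1/2$. Compactness, homogeneity and symmetry finish the proof. ∎

### A.2 Proof of Theorem 2

**Part (i).** Let $A=\|u\|^2$, $B=\|v\|^2$ and $\omega=\langle u,g_u\rangle=\langle v,g_v\rangle$. Averaged over the masks, the second-order Taylor term of $\Delta\Phi$ is $\eta^2\Gamma/p$, where
$$\Gamma=V_A\|g_u\|^2+V_B\|g_v\|^2+2\omega^2(V_{AA}+2pV_{AB}+V_{BB}).$$
If $AB>0$, then (5) gives
$$\Gamma=V_A\Big(\|g_u\|^2-\frac{\omega^2}A\Big)+V_B\Big(\|g_v\|^2-\frac{\omega^2}B\Big)+\frac\Lambda{r^2}\Big(\frac{\omega^2}A+\frac{\omega^2}B\Big).$$
All three brackets are nonnegative, the first two by Cauchy–Schwarz. Lemma 7(c) now gives $\Gamma\gtrsim(\|g_u\|^2+\|g_v\|^2)/r^2$. If $AB=0$, then $\omega=0$ and the same bound holds.

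Put
$$q_t=\eta_t^2\,\frac{\mathbb E_t[\|g_u\|^2+\|g_v\|^2]}{r_t^2},\qquad n_t=\eta_t\frac{\langle u_t,\nabla_ul\rangle_+}{r_t^2}.$$
The first-order term has mean $-2\eta_t(V_A+V_B)\langle u_t,\nabla_ul\rangle\ge-Cn_t$, by Lemma 7(b). The remainder has mean $O(\eta_tGq_t)$. For $\eta_tG$ small we thus have
$$\mathbb E_t\Delta\Phi\ge2cq_t-Cn_t,\qquad\mathbb E_t(\Delta\Phi)^2\le Cq_t,\qquad|\Delta\Phi|\le1.$$
Use $e^z\le1+z+z^2$ for $|z|\le1$. For a small constant $\vartheta>0$, it shows that
$$\exp\Big(-\vartheta\Big[\Phi_t-\Phi_0-\sum_{j<t}(cq_j-Cn_j)\Big]\Big)$$
is a supermartingale. By Ville's maximal inequality, it stays below $1/\varepsilon$ with probability at least $1-\varepsilon$. Since $\Phi-\log r$ is bounded, (i) follows.

**Part (ii).** We prove a more general one-step bound.

**Lemma 8.** *Let $p_c<p\le1$. There are constants $\vartheta,\eta_{\max}>0$, with $\eta_{\max}=1/2$ if $p=1$, and a function $W\asymp r^\vartheta$ with the following property. If the step (1) has $\eta|g|\le2\eta_{\max}$ and $\mathbb Eg=\lambda(uv-a)$ with $\lambda,a\ge0$, then*
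$$\mathbb EW^+\le\big(1+C\eta\lambda a-c\eta^2\mathbb Eg^2\big)W.$$

*Proof.* For $p<1$, take $W=e^{\vartheta\Phi}$, with $W(0,0)=0$. By Lemma 7(b), $\mathcal X\Phi=2uv(V_A+V_B)$ is bounded and has the sign of $uv$. Since $\Lambda<0$, equation (4) gives $\mathbb E\Delta\Phi\le C\eta\lambda a-c\eta^2\mathbb Eg^2$ when $\eta_{\max}$ is small. Also $\mathbb E(\Delta\Phi)^2\lesssim\eta^2\mathbb Eg^2$. Apply $e^z\le1+z+z^2$ with $\vartheta$ small.

For $p=1$, take $W=|u+v|^{1/2}+|u-v|^{1/2}$. On $[-1,1]$ we have $\sqrt{1+z}\le1+z/2-z^2/12$. Hence
$$\mathbb EW^+\le\Big(1-\frac{\eta^2\mathbb Eg^2}{12}\Big)W-\frac{\eta\lambda}2(uv-a)\big(|u+v|^{1/2}-|u-v|^{1/2}\big).$$
The last bracket has the sign of $uv$ and absolute value at most $W$. ∎

For the loss $\xi uv$, apply the lemma with $\lambda=0$. Then $e^{c\eta^2t}W_t$ is a nonnegative supermartingale, so it is almost surely bounded. This proves (ii). ∎

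### A.3 Proof of Theorem 4(ii)

**Lemma 9.** *Let $p>p_c$. There is $c_0=c_0(p,\sigma)>0$ with the following property. Consider a finite or countable token model with all targets and initial parameters in $[-1,1]$. Suppose one token has frequency $\lambda$ and target $a>0$, and another has frequency $\lambda'>0$ and initial prediction error at least $1$ in absolute value. If*
$$a\le c_0,\qquad\lambda'\le\lambda a^2,\qquad\lambda'aT\le c_0,$$
*then every admissible rule has $\min_t\mathcal R(\theta_t)\ge\lambda'/8$ with probability at least $3/4$.*

*Proof.* Let $H_t=\sum_{j<t}\eta_j$ and $H=1/(576\lambda')$.

*Times with $H_t\le H$.* While the second token's pair $(u,v)$ is within distance $1/8$ of its start, its factor $g$ in (1) has $\mathbb E_t|g|\le4\lambda'$. Its expected step length is then at most $9\eta_t\lambda'$. Sum over the steps with $H_{t+1}\le H$, a condition determined by the past. By Markov's inequality, the pair stays within distance $1/8$ throughout these steps with probability at least $1-72\lambda'H=7/8$. Its error then remains at least $1/2$, so $\mathcal R\ge\lambda'/8$.

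*Times with $H_t>H$.* Consider the first token. Condition (3) gives $\eta_t|g|\le2\eta_{\max}$. With batch size $n_t$, we have $\mathbb E_tg^2\ge\sigma^2\lambda/n_t$. By Lemma 8,
$$W_t\exp\Big(\lambda\sum_{j<t}\big(c\,\eta_j^2/n_j-Ca\eta_j\big)\Big)$$
is a supermartingale. With probability at least $7/8$ it never exceeds $8W_0$.

Cauchy–Schwarz gives $\sum_{j<t}\eta_j^2/n_j\ge H_t^2/T$. If $H_t>H$ and $c_0$ is small, then $cH_t/T\ge2Ca$. The exponent is therefore at least $C\lambda aH\gtrsim1/a$. Hence $r_t^2\le Ce^{-c/a}\le a$, again for small $c_0$. This gives $|uv|\le a/2$ and $\mathcal R\ge\lambda a^2/8\ge\lambda'/8$. ∎

For Theorem 4(ii), take two tokens with $a=(c_0/T)^{1/3}$, $\lambda'=a^2/2$ and $\lambda=1-\lambda'$. Give the second token the target $1$ or $-1$, whichever is farther from its initial prediction, and let $\xi=\pm\sigma$. ∎

### A.4 A Potential in the Presence of Signal

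A decaying schedule passes through step sizes at which signal and noise are comparable. There the negative term in Theorem 2(i) cannot be ignored. The next lemma shows that signal of any strength preserves the expansion.

**Lemma 10.** *Let $p<p_c$ and $s\ge0$. There are a smooth function $\Phi_s$ on $\mathbb R^2\setminus\{0\}$ and a constant $\Lambda_s\ge\Lambda$ such that $(\mathcal G+s\mathcal X)\Phi_s=\Lambda_s$. Moreover $|\Phi_s-\log r|\lesssim1+s$, and the $k$th derivatives of $\Phi_s$ are $O((1+s)^k/r^k)$ for $k=1,2,3$.*

*Proof.* Define the angle $\varphi$ by $\cos\varphi=2uv/r^2$ and $\sin\varphi=(u^2-v^2)/r^2$. Let $\mathcal Y=u\partial_v-v\partial_u$. Then
$$2\mathcal G=\mu\mathcal X^2+(1-\mu)\mathcal Y^2-p\,r\partial_r,$$
and
$$\mathcal X\log r=\cos\varphi,\qquad\mathcal X\varphi=-2\sin\varphi,\qquad\mathcal Y\log r=0,\qquad\mathcal Y\varphi=-2.$$
Put
$$D=1-\mu\cos^2\varphi,\qquad F_s=s\cos\varphi+D-\tfrac12,\qquad\rho=\frac{\operatorname{artanh}(\sqrt\mu\cos\varphi)}{\sqrt\mu},$$
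so that $\rho'=-\sin\varphi/D$. For $\Phi_s=\log r+\psi(\varphi)$ and $J=\sqrt D\,\psi'$, we obtain
$$(\mathcal G+s\mathcal X)\Phi_s=F_s+2\sqrt D\,(J'+s\rho'J).\tag{7}$$

Let $\Lambda_s$ be the average of $F_s$ on $[0,\pi]$ with weight $e^{s\rho}D^{-1/2}$. Set
$$J(\varphi)=-\int_\varphi^\pi e^{s(\rho(t)-\rho(\varphi))}\,\frac{\Lambda_s-F_s(t)}{2\sqrt{D(t)}}\,dt,\qquad\psi(\varphi)=\int_0^\varphi\frac{J}{\sqrt D}.$$
Then $J$ is odd and $2\pi$-periodic, so $\psi$ is periodic, and (7) equals $\Lambda_s$. Since $\rho$ decreases on $[0,\pi]$, we have $|J|\lesssim1+s$. Equation (7) and its derivative give $|J'|\lesssim(1+s)^2$ and $|J''|\lesssim(1+s)^3$. These imply the stated bounds.

It remains to prove $\Lambda_s\ge\Lambda$. By (2), $\int_0^\pi(F_0-\Lambda)D^{-1/2}=0$. Together with the symmetry $\varphi\mapsto\pi-\varphi$, this shows that $\Lambda_s-\Lambda$ has the sign of
$$\int_0^{\pi/2}\Big[s\cos\varphi\,\sinh(s\rho)+(F_0-\Lambda)\big(\cosh(s\rho)-1\big)\Big]D^{-1/2}\,d\varphi .$$
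We have $F_0-\Lambda\ge-\mu\cos^2\varphi$, because $\Lambda\le1/2$. Also $\cosh z-1\le\frac z2\sinh z$. The bracket is therefore at least
$$s\cos\varphi\,\sinh(s\rho)\,\big(1-\tfrac12\mu\rho\cos\varphi\big).$$
This is nonnegative, since $\mu<0.9$ gives $\mu\rho\le\sqrt\mu\operatorname{artanh}\sqrt\mu<2$. ∎

### A.5 Drift Estimates

Write $L=\log T$. The next lemma is a standard drift bound in the style of Hajek (1982).

**Lemma 11.** *Fix a time $S$, a stopping time $S'\le T$, and constants $b>0$ and $y\in[-\infty,\infty)$. Let $Y_t$ and $\kappa_t\ge0$ be adapted. Suppose that for $S\le t<S'$ we have $|\Delta Y_t|\le b$ and, whenever $Y_t\ge y$,*
$$\mathbb E_t\Delta Y_t\le-\kappa_t,\qquad\operatorname{Var}_t(\Delta Y_t)\le b\kappa_t.$$
*With probability at least $1-T^{-3}$, the following hold for all $S\le s\le t\le S'$.*

*(a) If $Y\ge y$ on $[s,t)$, then $Y_t+\frac12\sum_{s\le j<t}\kappa_j\le Y_s+8bL$.*

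*(b) $Y_t\le\max(y,Y_s)+9bL$.*

*(c) Suppose $Y,y\ge0$, and $\kappa_j\ge\kappa Y_j$ whenever $j\in[s,t)$ and $Y_j\ge y$, where $0<\kappa\le1$. Then $Y_t\le y+2e^{-\kappa(t-s)/5}Y_s+27bL$.*

*Proof.* Apply $e^z\le1+z+z^2$ to the centered increment. When $Y_j\ge y$, this gives $\mathbb E_j\exp\big((\Delta Y_j+\kappa_j/2)/(2b)\big)\le1$. Ville's inequality and a union bound over $s$ prove (a). For (b), apply (a) after the last visit below $y$.

For (c), let $n=\lceil2/\kappa\rceil$ and $z=\max(y,Y_s/2)$. Use (a) if $Y\ge z$ on $[s,s+n)$, and (b) otherwise. In both cases $Y_{s+n}\le z+9bL$. Iterating gives $Y_{s+in}\le y+2^{-i}Y_s+18bL$, and (b) covers the remaining steps. ∎

Each application below is stopped at the first failure of any bound on which it relies. This stopping has no effect on the event where those bounds hold.

Fix a coordinate and drop its index. Let $w$ be its target and $\lambda>0$ its second moment. Changing the signs of $x_i$ and $v_i$ if necessary, assume $w\ge0$. Put
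$$\delta=uv-w,\qquad Q=u^2-v^2,\qquad Z=uv+r^2/4 .$$
The coordinate follows (1) with $g=x_i(\langle x,\boldsymbol\delta\rangle-\xi)$, where $\boldsymbol\delta$ is the vector of all errors. Thus
$$\mathbb E_tg=\lambda\delta,\qquad\gamma:=\mathbb E_tg^2=\sigma^2\lambda+\mathbb E_t\big[x_i^2\langle x,\boldsymbol\delta\rangle^2\big].\tag{8}$$

**Lemma 12.** *Start from $u=\mathbf 1$, $v=0$. Use batch size one and deterministic nonincreasing steps in $(0,L^{-13}]$. Fix a time $S$, let $h=\eta_S$, and fix $R\in[h,1/h]$. For large $T$, with probability $1-O(T^{-3})$, every coordinate has $|\delta_t|\le2$ and $r_t^2\le L^2$ for all $t\le T$, and the following hold for $S\le t\le T$.*

*(a) $r_t^2\lesssim r_S^2+(w+hL^2)L$. If $\eta=h$ on $[S,t)$, then $r_S^2$ may be replaced by $r_S^2e^{-c\lambda h^2(t-S)}$.*

*(b) If $r^2\le R$ on $[S,t)$, then $|\delta_t|\le|\delta_S|+CL\sqrt{hR}$. If also $\eta=h$ and $r^2\ge w/6$ there, then $|\delta_S|$ may be replaced by $2|\delta_S|e^{-c\lambda hw(t-S)}$.*

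*(c) Let $h\le wL^{-4}$. If $Z\ge w/4$ at some time in $[S,t]$, then $r_t^2\ge w/6$. Otherwise $\sum_{S\le j<t}\eta_j\lambda r_j^2\lesssim1+r_S^2/w$.*

*Proof.* Stop when some coordinate first has $|\delta|>2$ or $r^2>L^2$. Before that time, $|g|\le3$ and $\sigma^2\lambda\le\gamma\le9\lambda$. From (1),
$$\mathbb E_t\Delta\delta=-\eta\lambda r^2\delta+\eta^2\gamma\,uv,\qquad\mathbb E_t\Delta Q=-\frac{\eta^2\gamma}pQ,\qquad\mathbb E_t\Delta r^2=-4\eta\lambda\delta\,uv+\frac{\eta^2\gamma}pr^2.\tag{9}$$
All three increments are $O(\eta|g|r^2)$. Moreover $|\Delta Q|\lesssim\eta|g||uv|+\eta^2g^2r^2$.

(a) Let $Y=(Q^2+\epsilon_0\delta^2)^{1/2}$ for a small constant $\epsilon_0$. Since $r^4=Q^2+4(uv)^2$, we have $r^2\lesssim Y+w$ and $Y\lesssim r^2+w$. By (9),
$$\mathbb E_t\Delta(Q^2)\le-2\eta^2\sigma^2\lambda Q^2+C\eta^2\lambda\big((uv)^2+\eta^2r^4\big),$$
$$\mathbb E_t\Delta(\delta^2)\le-2\eta\lambda r^2\delta^2+C\eta^2\lambda(\delta^2+r^4).$$
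For small $\epsilon_0$ and large $T$, these combine to
$$\mathbb E_t\Delta(Y^2)\le-\eta^2\sigma^2\lambda Y^2+C\eta^2\lambda(\delta^2+w^2)-2\epsilon_0\eta\lambda r^2\delta^2 .$$
Suppose $Y\ge y:=C_1(w+h)$ with $C_1$ large. Then $r^2\asymp Y$, and the two negative terms absorb the middle term. Concavity of the square root gives
$$\mathbb E_t\Delta Y\le-\kappa_t,\qquad\kappa_t=c\lambda(\eta^2Y+\eta\delta^2).$$
In the same region, $|\Delta Y|\le|\Delta(Y^2)|/Y\lesssim\eta|g|(|\delta|+w+\eta Y)$. Hence
$$\operatorname{Var}_t(\Delta Y)\lesssim\eta^2\lambda(\delta^2+w^2+\eta^2Y^2)\lesssim(w+hL^2)\kappa_t.$$
Everywhere, $|\Delta Y|\lesssim hL^2$. Apply Lemma 11(b,c) with $b=C(w+hL^2)$.

(b) Take $Y=|\delta|$ and $y=b=C\sqrt{hR}$. The increments are $O(hR)$, hence at most $b$. When $Y\ge y$, the error cannot change sign in one step, and $Y\ge9\eta$. Then (9) gives $\mathbb E_t\Delta Y\le-\kappa_t$ with $\kappa_t=\frac12\eta\lambda r^2Y$. The variance is $O(\eta^2\lambda r^4)$, which is at most $b\kappa_t$. Apply Lemma 11(b,c).

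Now use (a) and (b) with $S=0$ and $R=L^2$, for every coordinate. Up to and including the stopping time, they give $r^2\lesssim L$ and $|\delta|\le1+O(L^{-9/2})$. So the process is not stopped by time $T$.

(c) If $Z\le w/4$, then $-\delta\ge(3w+r^2)/4$. Also $r^2+uv\ge r^2/2$. By (9),
$$\mathbb E_t\Delta Z\ge-\eta\lambda\delta(r^2+uv)-\tfrac92\eta^2\lambda r^2\ge\kappa_t:=\tfrac18\eta\lambda r^2(w+r^2).$$
The variance is $O(\eta\kappa_t)$. Apply Lemma 11 to $-Z$, with $y=-w/4$ and $b=ChL^2$, so that $9bL\le w/8$.

By Lemma 11(b), once $Z\ge w/4$ it stays at least $w/8$. Since $Z\le3r^2/4$, the first claim follows. The second follows from Lemma 11(a) and $Z_S\ge-r_S^2/4$. ∎

### A.6 Proof of Theorem 4(i) and (iii)

Let $\varepsilon=1/(h_1N)$. We show that every coordinate satisfies
$$\lambda\delta_T^2\lesssim L^{10}\varepsilon.\tag{10}$$
Since $N\asymp T/L$, this gives both rates. We use Lemmas 11 and 12 only $O(L)$ times, so the failure probability is at most $T^{-2}$. Note that $T^{-2}\le h_K\le1/T$.

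**Step 1: A first error bound.** Suppose $w\ge h_1L^4$. Since $Z_0=1/4$, Lemma 12(c) gives $r^2\ge w/6$ at all times. Lemma 12(b) with $R=L^2$, used from times $0$ and $N$, then gives
$$|\delta_t|\le2w\,e^{-c\lambda h_1w\min(t,N)}+CL^2\sqrt{h_1}.$$
If $w<h_1L^4$, the same lemma gives $|\delta_t|\lesssim L^2\sqrt{h_1}$.

Using $e^{-z}\le1/z$, we may therefore write $\boldsymbol\delta_t=\mathbf e_t+\mathbf e_t'$ with
$$\sum_i\lambda_ie_{t,i}^2\lesssim\frac1{h_1\min(t+1,N)},\qquad\|\mathbf e'_t\|_\infty\lesssim L^2\sqrt{h_1}.$$
By (8) and $\|x\|_1\le1$, it follows that
$$\max\big(\lambda\delta_t^2,\ \gamma_t-\sigma^2\lambda\big)\lesssim\lambda L^4h_1+\frac1{h_1\min(t+1,N)}.\tag{11}$$

**Step 2: Weak features survive and are learned.** This is the only step that needs $p<p_c$. Let $h_1=L^{-13}$ and suppose $\lambda w^2N\ge L^{19}$. Let $k_*$ be the first phase with $h_{k_*}\le wL^{-4}$. We claim that $r^2\ge w/6$ from the end of phase $k_*$ onward.

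Step 1 covers $k_*=1$, so assume $k_*\ge2$. In a phase $k\le k_*$, the step $\eta=h_k$ exceeds $wL^{-4}/2$. Hence $s=pw/(\sigma^2\eta)\lesssim L^4$. By (4), (8) and Lemma 10,
$$\mathbb E_t\Delta\Phi_s=\frac{\eta^2\sigma^2\lambda}p\Lambda_s-\eta\lambda\,uv\,\mathcal X\Phi_s+\frac{\eta^2}p(\gamma-\sigma^2\lambda)\,\mathcal G\Phi_s+O(\eta^3\lambda L^{12}).$$
Here $|\mathcal X\Phi_s|\lesssim L^4$ and $|\mathcal G\Phi_s|\lesssim L^8$. Using (11) and $h_1L^{12}=1/L$, we obtain
$$\mathbb E_t\Delta\Phi_s\ge c\eta^2\lambda-CL^4\eta\lambda r^2-\beta_t,\qquad\beta_t=\frac{CL^8h_1}{\min(t+1,N)}.\tag{12}$$
We also have
$$\sum_{t<T}\beta_t\le1,\qquad|\Delta\Phi_s|\le1,\qquad\operatorname{Var}_t(\Delta\Phi_s)\lesssim L^8\eta^2\lambda.$$

*Survival.* In each phase before $k_*$, apply Lemma 11(b) to $Y_t=-\Phi_s(u_t,v_t)-\sum_{j<t}\beta_j$, with $y=L^5$ and $b=CL^8$. When $Y\ge y$ we have $\log r\le-L^5/2$, so the term containing $r^2$ in (12) is negligible. We may then take $\kappa_t=c\eta^2\lambda/2$.

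Each phase therefore increases $\max(0,-\log r)$ by at most $O(L^9)$. At the start $S$ of phase $k_*$, this gives $-\log r_S\lesssim L^{10}$.

*Learning.* Phase $k_*-1$ has step size in $(wL^{-4},2wL^{-4}]$. Lemma 12(a) in that phase gives $r_S^2\lesssim wL$. Suppose that $Z<w/4$ throughout phase $k_*$. By Lemma 12(c), $\sum\eta\lambda r^2\lesssim L$ over this phase.

Apply Lemma 11(a), with $y=-\infty$ and $b=CL^8$, to
$$Y_t=-\Phi_s(u_t,v_t)-\sum_{S\le j<t}\big(\beta_j+CL^4\eta\lambda r_j^2\big).$$
Since $r\le L$, it yields
$$\eta^2\lambda N\lesssim\log(r_{S+N}/r_S)+CL^9\lesssim L^{10}.$$
But $\eta^2\lambda N\ge\lambda w^2NL^{-8}/4\ge L^{11}/4$, a contradiction. So $Z$ reaches $w/4$ during phase $k_*$, and Lemma 12(c) proves the claim.

**Step 3: The final error.** If $\lambda h_1^2N<L^2$, then (11) gives $\lambda\delta_T^2\lesssim L^6\varepsilon$.

Otherwise, let $k_0<K$ be the last phase with $\lambda h_{k_0}^2N\ge L^2$. Then $\lambda h_{k_0}^2N<4L^2$. Apply Lemma 12(a) during that phase and again after it. From the end of phase $k_0$ onward,
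$$r^2\lesssim(w+h_{k_0}L^2)L.\tag{13}$$
Thus $\lambda\delta_T^2\lesssim L^2\lambda w^2+L^8/N$. This proves (10) when $\lambda w^2\le L^8\varepsilon$.

Now suppose $\lambda w^2>L^8\varepsilon$. Then $r^2\ge w/6$ after phase $k_0$, for the following reasons.

- In (iii), $\varepsilon\ge h_1^2$. Hence $w\ge h_1L^4$, and Step 1 applies.
- In (i), $\lambda w^2N>L^{21}$, and Step 2 applies. Moreover $k_*\le k_0$, because either $k_*=1$ or $\lambda h_{k_*}^2N\ge L^{13}/4$.

In both cases $w\sqrt{\lambda N}\ge L^4$. So $h_{k_0}\le2wL^{-3}$, and (13) becomes $r^2\le R:=CwL$.

Let $k_1$ be the last phase with $\lambda h_{k_1}wN\ge L^2$. We have $k_0<k_1<K$, because $\lambda h_{k_0+1}wN\ge L^5/2$ and $h_KN\le1$. In particular $h_{k_1}<2L^2/(\lambda wN)$. Lemma 12(b), applied during phase $k_1$ and again after it, gives
$$|\delta_T|\lesssim e^{-cL^2}+L\sqrt{h_{k_1}wL}.$$
Hence $\lambda\delta_T^2\lesssim L^5/N$, which proves (10). ∎

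### A.7 Proof of Corollary 5

In a token model, each coordinate evolves exactly as a problem with $d=1$ and $x\in\{0,1\}$.

Let $p<p_c$. Apply Theorem 4(i) and the bound $|\delta|\le2$ of Lemma 12 to each token $i\le T$. With probability $1-O(T^{2-\alpha})$, no token $i>T$ is sampled. Hence, with probability $1-O(1/T)$,
$$\mathcal R(\theta_T)\lesssim\sum_i\min\big(\lambda_i,L^{24}/T\big)\lesssim L^{24}\,T^{-1+1/\alpha}.$$

Let $p>p_c$. Take the smallest odd $i$ with $\lambda_ia^3T\le c_0$, where $a=i^{-\alpha}$. Then $a\asymp\lambda_i\asymp T^{-1/4}$. Take the smallest even $j$ with $\lambda_j\le\lambda_ia^2$. Then $\lambda_j\asymp T^{-3/4}$, and Lemma 9 applies to tokens $i$ and $j$. ∎

### A.8 Proof of Proposition 6

Take $T=\lfloor s/\eta^2\rfloor$. By Lemma 12(b,c), with probability tending to one, all $t\le T$ satisfy
$$r_t^2\le L^2,\qquad|\delta_t|\lesssim e^{-c\eta wt}+L^2\sqrt\eta.$$
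Stop the process if either bound fails. Here $\gamma=\sigma^2+\delta^2$, so (9) gives
$$Q_{t+1}=\Big(1-\frac{\eta^2\sigma^2}p\Big)Q_t-\frac{\eta^2\delta_t^2}pQ_t+M_t,$$
where the $M_t$ are martingale differences. The absolute values of the middle terms sum to $O(\eta L^6)$.

The leading term of $M_t$ is $-2\eta(m^{(1)}-m^{(2)})g\,uv/p$. Hence $|M_t|\lesssim\eta L^2$ and
$$\mathbb E_tM_t^2=8\eta^2\,\frac{1-p}p\,\gamma\,(uv)^2+O(\eta^3L^4).$$

We use the martingale central limit theorem (Hall and Heyde, 1980): if the increments are uniformly $o(1)$ and their conditional variances sum to a constant in probability, the sum is asymptotically centered normal with that variance. Unrolling the recursion, as $\eta\to0$ we get
$$Q_T\Longrightarrow\mathcal N\Big(e^{-\sigma^2s/p},\ 4w^2(1-p)\big(1-e^{-2\sigma^2s/p}\big)\Big).$$

The Hessian has diagonal entries $v^2,u^2$ and off-diagonal entry $uv+\delta$. Its largest eigenvalue is therefore $\sqrt{Q^2+4(uv)^2}+O(|\delta|)$. Since $\delta_T\to0$ in probability, letting $s\to\infty$ gives the claim. ∎
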